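# Exact Solution of Strictly Convex Programs by Polynomially Many Smooth Subproblems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dual active set algorithm is given for minimizing a differentiable, strictly convex, superlinear function subject to linear equations and $r$ differentiable convex inequalities that satisfy Slater's condition. If the equations leave $d$ degrees of freedom, the algorithm stops at the exact solution within $\min(d,r)+1$ iterations. An iteration uses at most one line search and $r$ smooth subproblems, each yielding either a central point or the solution of an equality constrained problem. The bounds count subproblems, not arithmetic operations. They involve no condition number and require neither strict complementarity nor independent constraint gradients. For linear inequalities, $3r+2$ smooth subproblems suffice, and when $d=r$ every deterministic method needs at least $r$ in the worst case. By contrast, the proximal point method can propose exponentially many wrong active sets, even when its parameter is reduced adaptively.

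**Keywords:** dual algorithm, active set algorithm, finite termination, central path, degeneracy, proximal point method

## 1. Introduction

The problem studied here is

$$\text{minimize } f(x) \text{ subject to } Ax=b,\quad g(x)\le 0, \tag{1}$$

where $f$ and the components $g_1,\dots,g_r$ of $g$ are convex and continuously differentiable on $\mathbb R^n$. Let $d$ be the dimension of the null space of $A$. Two assumptions hold throughout:

- **(A1)** $f$ is strictly convex and superlinear, that is, $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$.
- **(A2)** There is a point $x^0$ with $Ax^0=b$ and $g(x^0)<0$.

For $\lambda\ge0$, define

$$L(\lambda,x)=f(x)+\lambda^Tg(x),\qquad L(\lambda)=\min\{L(\lambda,x):Ax=b\}. \tag{2}$$

By (A1), the minimizer $x(\lambda)$ is unique and depends continuously on $\lambda$. Hence the concave function $L$ has the continuous gradient $G(\lambda)=g(x(\lambda))$. From (2),

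$$L(\lambda')\le L(\lambda)+G(\lambda)^T(\lambda'-\lambda),\qquad L(\lambda)\le f(x^0)+\lambda^Tg(x^0). \tag{3}$$

The second inequality shows that $L$ has bounded upper level sets. The maximizers $\lambda^*$ of $L$ over $\lambda\ge0$ are the Lagrange multipliers of (1), and $x^*=x(\lambda^*)$ is its solution. By Carathéodory's theorem, some $\lambda^*$ has at most $d$ nonzero components (see [13]).

An active set method replaces (1) by a sequence of smooth problems. Hager and Hearn [9] proved that their dual active set algorithm needs only finitely many, because no working set can recur. That argument allows exponentially many iterations, although they typically observed between 5 and 15, even on badly conditioned networks. Their setting is a special case of (1). Convexity of their Lagrangian for multipliers of both signs forces the equations to be linear, and (A2) holds for a feasible problem once the bounds that are tight on the whole feasible set are treated as equations.

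It is natural to ask whether the number of smooth subproblems can be bounded by a polynomial in the dimensions alone. Three lines of earlier work bear on this question.

- *Identification theory* [2], [5] locates active constraints near a solution. How near one must be depends on error bounds or on the size of the multipliers.
- *Strongly polynomial algorithms* are known for linear costs ([14]; for general matrices see the 2026 result of OpenAI discussed in [20]) and for classes of separable quadratic problems [4], [16]. Végh [16] also treats separable convex network costs, given suitable oracles. For general nonlinear costs some oracle is unavoidable [11].
- *Combinatorial frameworks* [7], [12] cover general convex programs, but their bounds are subexponential in $d$ rather than polynomial (see also [10]). For acyclic unique sink orientations, which retain only sign information, a superpolynomial lower bound is now known [19].

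We obtain a polynomial bound for every problem satisfying (A1) and (A2). A *smooth subproblem* has the form

$$\text{maximize } L(\lambda)-\psi(\lambda)\text{ subject to }\lambda\in S\cap U,\quad \omega(\lambda)\le0. \tag{4}$$

Here $S$ is affine, $U$ is open and convex, and $\psi$ and $\omega$ are real-valued, convex, differentiable functions on $U$, with $\omega<0$ somewhere in $S\cap U$. The algorithm chooses these objects so that the maximum is attained. Evaluations of $L$, line searches, and barrier problems [6] are examples. As in the conceptual algorithm of [9], the subproblems are assumed to be solved exactly. We do not bound the arithmetic needed to solve them.

Section 2 presents the algorithm and the main theorem. Section 3 allows inexact solves and treats the case of many constraints. Section 4 reduces the total number of subproblems to $3r+2$ for linear constraints, and Section 5 shows that this order is optimal. Section 6 examines the proximal point method.

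## 2. The central dual active set algorithm

Given a working set $B\subset\{1,\dots,r\}$ and $\varepsilon>0$, the basic subproblem is

$$\text{maximize } L(\mu)\ \text{ subject to }\ \mu_i=0\ (i\notin B),\quad \mu_i>0\ (i\in B),\quad \sum_{i\in B}\log(\mu_i/\varepsilon)\ge0. \tag{5}$$

The feasible set is closed, so a maximizer $\mu$ exists by (3). The last constraint has a multiplier $\nu\ge0$, and

$$\mu_iG_i(\mu)=-\nu\quad(i\in B),\qquad \nu\sum_{i\in B}\log(\mu_i/\varepsilon)=0. \tag{6}$$

If $B$ is empty, we put $\mu=0$ and $\nu=0$.

There are two outcomes. If $\nu>0$, then $x(\mu)$ lies on the central path for the constraints in $B$. In this case the components of $\mu$ in $B$ have geometric mean $\varepsilon$, so one of them is at most $\varepsilon$. If $\nu=0$, then $x(\mu)$ minimizes $f$ subject to $Ax=b$ and $g_i(x)=0$ for $i\in B$.

In the statement below, $e_i$ is the $i$th unit vector and $\mu_{ji}$ is component $i$ of $\mu_j$. The starting tolerance is $\tau_0=1/2$.

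**Central dual active set iteration:**

Given $\tau_k$, put $\varepsilon=\tau_k/(2r+1)$, $j=0$, and $B_0=\{1,\dots,r\}$.

*Subiteration:* Solve (5) with $B=B_j$ to obtain $\mu_j$ and $\nu_j$.

- If $\nu_j>0$, put $\Delta_j=\nu_j$ and $B_{j+1}=\{i\in B_j:\mu_{ji}>\varepsilon\}$. Increase $j$ by one and perform another subiteration.
- If $\nu_j=0$ and $G(\mu_j)\le0$, stop and return $x(\mu_j)$.
- If $\nu_j=0$ and $G_i(\mu_j)>0$ for some $i$, choose one such $i$ and put

$$\Delta_j=\max_{t\ge0}L(\mu_j+te_i)-L(\mu_j),\qquad \gamma_k=\min_{0\le l\le j}\frac{\Delta_l}{1+\|G(\mu_l)\|_1}.$$

In the last case, begin iteration $k+1$ with $\tau_{k+1}=\gamma_k^2$.

**THEOREM 1.** *Assume (A1) and (A2). Let $\lambda^*$ be any multiplier for (1), and let $p$ be the number of distinct positive values among its components. The algorithm returns $x^*$ within $p+1$ iterations. In particular, it uses at most $\min(d,r)+1$ iterations, each with at most one line search and at most $r$ subproblems (5) with nonempty $B$.*

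*Proof.* We show that each unsuccessful iteration traps a component of $\lambda^*$ in the interval $[\gamma_k,\tau_k]$, and that these intervals are disjoint.

*Termination of the subiterations*

When $\nu_j>0$, at least one index is deleted. Hence there are at most $r$ subiterations with nonempty $B_j$. If the algorithm stops, then $\mu_j\ge0$, $G(\mu_j)\le0$, and $\mu_j^TG(\mu_j)=0$, so $x(\mu_j)=x^*$. Otherwise the line search starts with positive slope, and its maximum is attained by (3). Thus every $\Delta_j$ is positive, and so is $\gamma_k$.

*Trapping a multiplier*

Suppose that iteration $k$ is unsuccessful and that

$$\text{no component of }\lambda^*\text{ lies in }[\gamma_k,\tau_k]. \tag{7}$$

The interval is understood to be empty if $\gamma_k>\tau_k$. We prove by induction on $j$ that

$$\lambda_i^*<\gamma_k\quad\text{for every }i\notin B_j. \tag{8}$$

This is vacuous for $j=0$. Assume that it holds for $j$, and abbreviate $G(\mu_j)$ by $G$. The definition of $\gamma_k$ gives

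$$\sum_{i\notin B_j}G_i\lambda_i^*\le\gamma_k\|G\|_1<\Delta_j. \tag{9}$$

Suppose that $\nu_j>0$. Of the equations (6) we use only the consequence

$$\nu_j\le-\mu_{ji}G_i\le2\nu_j\qquad(i\in B_j). \tag{10}$$

Since $\lambda^*$ maximizes $L$, (3) gives $G^T(\lambda^*-\mu_j)\ge0$. Together with (9) and (10), this yields

$$\nu_j\sum_{i\in B_j}\frac{\lambda_i^*}{\mu_{ji}}\le-\sum_{i\in B_j}G_i\lambda_i^*\le-\sum_{i\in B_j}G_i\mu_{ji}+\sum_{i\notin B_j}G_i\lambda_i^*\le(2r+1)\nu_j .$$

Every deleted index therefore satisfies

$$\lambda_i^*\le(2r+1)\mu_{ji}\le(2r+1)\varepsilon=\tau_k.$$

By (7), it satisfies $\lambda_i^*<\gamma_k$. This proves (8) for $j+1$.

Now let $j$ be the final subiteration. There $G_i=0$ for $i\in B_j$, so (3) gives

$$\Delta_j\le L(\lambda^*)-L(\mu_j)\le G^T(\lambda^*-\mu_j)=\sum_{i\notin B_j}G_i\lambda_i^*.$$

This contradicts (9). Hence (7) is false.

*Counting the iterations*

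For each unsuccessful $k$, the interval $[\gamma_k,\tau_k]$ contains a positive component of $\lambda^*$. In particular $\gamma_k\le\tau_k$. By induction, $\tau_k\le1/2$ and $\tau_{k+1}=\gamma_k^2<\gamma_k$. The intervals are therefore disjoint, and there are at most $p$ of them. Choosing $\lambda^*$ with at most $d$ nonzero components completes the proof. □

Two consequences of the proof are worth recording.

1. An iteration may delete constraints that have positive optimal multipliers, and the algorithm never learns which ones. What it gains is a tolerance below the size of one more such multiplier.
2. Since $\tau_{k+1}\le\tau_k^2$, we have $\tau_k\le2^{-2^k}$. If every positive component of some $\lambda^*$ is at least $\sigma\in(0,1/2]$, then there are also at most $2+\log_2\log_2(1/\sigma)$ iterations. For $\sigma=10^{-300}$ this is at most 11, whatever the size of the problem.

Several ingredients have predecessors:

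- Subiterations that only delete indices occur in [9] and in the minor cycles of Wolfe [17].
- Bounding optimal coordinates by those of a central point is standard in interior point theory [15], [18].
- Charging progress to events that the algorithm does not identify resembles the crossover argument of Vavasis and Ye [15]. Their bound involves a condition number of the constraint matrix.

The new step is to compute the lower endpoint $\gamma_k$ from the failed iteration itself. This takes the place of a condition number. The algorithm jumps between central points without following the path, so the exponential examples of [1] do not apply.

## 3. Implementable form

Most subproblems need not be solved exactly. The proof of Theorem 1 remains valid if a subiteration returns any $\mu_j\ge0$ that vanishes outside $B_j$ and satisfies one of the following:

- (10) holds for some $\nu_j>0$, and $\mu_{ji}\le\varepsilon$ for some $i\in B_j$;
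- $G_i(\mu_j)=0$ for all $i\in B_j$, in which case we set $\nu_j=0$.

The line search may be replaced by any step that increases $L$ and keeps the multipliers nonnegative, with $\Delta_j$ the increase obtained. Thus at most $\min(d,r)+1$ subiterations require exact optimization over the multipliers. The others require centrality only within a factor of two.

When $r$ is much larger than $d$, the algorithm can be combined with sampling.

**COROLLARY.** *Assume (A1) and (A2), with $d\ge1$ and $r\ge2$. A randomized algorithm finds $x^*$ with an expected $O(d^4\log r)$ smooth subproblems, each involving at most $6d^2$ of the inequalities, together with evaluations of $g$.*

*Proof.* Every relaxation obtained by discarding inequalities satisfies (A1) and (A2). It has a unique solution, determined by at most $d$ of its constraints. The relaxations therefore form an LP-type problem of combinatorial dimension at most $d$. Clarkson's reweighting algorithm [3], [8] solves such a problem using violation tests and an expected $O(d\log r)$ relaxations with at most $6d^2$ constraints each. By Theorem 1, each relaxation costs $O(d^3)$ subproblems. □

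## 4. Linear constraints and networks

The algorithm of Section 2 uses only nonnegative multipliers. Fewer subproblems suffice when slightly negative ones are available, as they are under the following assumption:

- **(A3)** A number $\delta_0>0$ is known for which $f-\delta_0\sum_i g_i$ is strictly convex and superlinear.

If $g$ is affine, then any $\delta_0$ works. This includes the problem of [9], and network problems whose costs satisfy (A1), separable or not. Under (A3), $x(\lambda)$, $L(\lambda)$, and $G(\lambda)$ are defined whenever all $\lambda_i\ge-\delta_0$, and (3) holds there.

**THEOREM 2.** *Under (A1)–(A3), a deterministic algorithm finds $x^*$ by solving at most $3r+2$ smooth subproblems and at most $r+1$ linear programs.*

*Proof.* Fix a multiplier $\lambda^*$ and put $s^*=-g(x^*)$. Define the error of a working set $B$ by

$$E(B)=\max\bigl(\{s_i^*:i\in B\}\cup\{\lambda_i^*:i\notin B\}\bigr).$$

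By complementarity, $E$ takes at most $r$ positive values. We construct an iteration which, given $\tau>0$, selects $B$ with $E(B)\le\tau$. It then finds either $x^*$ or a number $\gamma$ with $0<\gamma\le E(B)$. The next iteration uses $\tau=\gamma/2$. The errors strictly decrease, so at most $r$ iterations are unsuccessful.

*Selection of B*

Let $\rho=\tau/r$, and let $\lambda$ maximize $L(\lambda)+\rho^2\sum_i\log\lambda_i$. The maximum is attained by (3). With $s=-G(\lambda)$, we have $\lambda_is_i=\rho^2$ for all $i$. Concavity gives $(\lambda-\lambda^*)^T(s-s^*)\ge0$, or

$$\lambda^Ts^*+s^T\lambda^*\le r\rho^2.$$

Put $B=\{i:\lambda_i\ge\rho\}$. Outside $B$ we have $s_i>\rho$. Hence $E(B)\le r\rho=\tau$.

*A lower bound for the error*

Call $(x,\lambda)$ a *witness* if $Ax=b$, $g_i(x)\le0$ for $i\in B$, $\lambda_i\ge0$ for $i\notin B$, and $L(\lambda)>f(x)$. For a witness,

$$L(\lambda)\le f(x^*)-\lambda^Ts^*\le f(x^*)+E(B)\|\lambda\|_1$$

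and

$$f(x^*)=L(\lambda^*)\le f(x)+g(x)^T\lambda^*\le f(x)+E(B)\|g(x)\|_1.$$

We may therefore take

$$\gamma=\frac{L(\lambda)-f(x)}{\|\lambda\|_1+\|g(x)\|_1}.$$

It remains to find either $x^*$ or a witness.

*Testing B*

For $0<\delta\le\delta_0$, consider

$$\text{maximize }L(\mu)\ \text{ subject to }\ \mu_i=0\ (i\notin B),\quad\mu_i>-\delta\ (i\in B),\quad\sum_{i\in B}\log(1+\mu_i/\delta)\ge-1. \tag{11}$$

A maximizer $\mu$ exists. The last constraint has a multiplier $\nu\ge0$ with $G_i(\mu)=-\nu/(\mu_i+\delta)$ for $i\in B$. If $\nu>0$, that constraint is tight, and the inequality $1/t-1\ge-\log t$ gives

$$L(\mu)-f(x(\mu))=\mu^TG(\mu)=\nu\sum_{i\in B}\Bigl(\frac1{1+\mu_i/\delta}-1\Bigr)\ge\nu.$$

Thus $(x(\mu),\mu)$ is a witness whenever $\nu>0$.

Solve (11) with $\delta=\delta_0$. If $\nu>0$, we have a witness. If $\nu=0$, put $x=x(\mu)$. Then $g_i(x)=0$ for $i\in B$, and $L(\mu)=f(x)$. There are two cases.

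*Case 1: $g_i(x)>0$ for some $i$.* Then $i\notin B$. A line search gives $t>0$ with $L(\mu+te_i)>f(x)$, so $(x,\mu+te_i)$ is a witness.

*Case 2: $g(x)\le0$.* Solve the linear program that minimizes $\delta\ge0$ over $(\delta,\lambda,y)$ subject to

$$\nabla f(x)+\sum_{i\in B}\lambda_i\nabla g_i(x)+A^Ty=0,\qquad\lambda_i\ge-\delta\quad(i\in B). \tag{12}$$

The choice $\lambda=\mu$ shows that the optimal $\delta$ is less than $\delta_0$. If it is zero, then $x$ satisfies the Karush–Kuhn–Tucker conditions and $x=x^*$.

Otherwise, solve (11) with this $\delta$, obtaining $\mu'$ and $\nu'$. Suppose that $\nu'=0$. Then $\mu$ and $\mu'$ are both stationary for the concave function $L$ with respect to the variables in $B$. Consequently

$$L(\mu')=L(\mu)=f(x)=L(\mu',x).$$

So $x$ attains the minimum defining $L(\mu')$, and $\mu'$ satisfies (12) with every $\mu_i'>-\delta$. This contradicts the minimality of $\delta$. Hence $\nu'>0$, and we have a witness.

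Each iteration uses at most one linear program. An unsuccessful iteration uses at most three subproblems, and the successful one uses two. □

## 5. A lower bound

The count in Theorem 2 is optimal up to a constant factor, even for well conditioned problems. In this section, solving (4) reveals the maximizer together with the value and all derivatives of $L$ there. The algorithm has no other access to $f$.

**THEOREM 3.** *Consider minimizing $f(x)$ subject to $x\ge0$ in $\mathbb R^d$, where $f$ is infinitely differentiable and the eigenvalues of its Hessian lie in $[2/3,2]$. Any deterministic algorithm that always finds the active set at the solution solves at least $d$ smooth subproblems on some instance.*

*Proof.* Here $L=-\phi$, where $\phi$ is the conjugate of $f$, and $x(\lambda)=\nabla\phi(\lambda)$. Any infinitely differentiable $\phi$ with $\sup\|\nabla^2\phi-I\|<1/2$ gives an admissible $f$. We maintain such a $\phi$, its optimal pair $(\lambda^*,x^*)$, and the set

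$$D=\{i:\lambda_i^*=x_i^*=0\}.$$

After $k$ subproblems, we shall have $|D|\ge d-k$, and none of the maximizers returned will equal $\lambda^*$. Initially $\phi(\lambda)=\|\lambda\|^2/2$.

*Two modifications*

Choose a closed ball about $\lambda^*$ that contains no earlier maximizer. Let $\beta$ be an infinitely differentiable function, supported in this ball and equal to 1 near $\lambda^*$. For small $c$, adding $\beta(\lambda)c^T\lambda$ to $\phi$ preserves the Hessian bound. It also preserves every earlier answer, because each earlier maximizer remains a local maximizer of a strictly concave problem.

For $i\in D$ and small $t>0$, there are two useful choices:

- (a) $c=te_i$, which makes $(\lambda^*,x^*+te_i)$ the optimal pair;
- (b) $c=x^*-\nabla\phi(\lambda^*+te_i)$, which makes $(\lambda^*+te_i,x^*)$ the optimal pair.

Either choice removes only $i$ from $D$.

*Answering a subproblem*

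Let $k\le d-2$, so that $D$ contains distinct indices $i$ and $j$. If the maximizer of the next subproblem (4) is not $\lambda^*$, return it. Suppose that it is $\lambda^*$.

If $e_i$ or $e_j$ is not parallel to $S$, apply (b) to that index. The new optimal multiplier lies outside $S$, so it is not the maximizer.

Otherwise, let $\Pi$ be the orthogonal projection onto the subspace parallel to $S$. Optimality in (4) requires $\Pi(\nabla\phi+\nabla\psi)(\lambda^*)$ to be a multiple of $\Pi\nabla\omega(\lambda^*)$. If $\lambda^*$ remained the maximizer under (a) for $i$ and also under (a) for $j$, then both $e_i$ and $e_j$ would be multiples of $\Pi\nabla\omega(\lambda^*)$. This is impossible. Apply a modification that moves the maximizer, and return the new maximizer.

After at most $d-1$ subproblems, $D$ is still nonempty. Modifications (a) and (b) then give two instances with identical answers and different active sets. □

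## 6. The proximal point method

The implementable algorithm of [9] keeps the bounds in the Lagrangian minimization and dualizes the equations. With $\ell$ the resulting dual function, it computes

$$\Lambda_k=\arg\max_\lambda\ \ell(\lambda)-\varepsilon_k\|\lambda-\Lambda_{k-1}\|^2. \tag{13}$$

One might try to imitate Theorem 2 with (13). After each step, fix the bounds that are active at the Lagrangian minimizer, solve the resulting equality constrained problem, and use the outcome to choose a much smaller parameter. This can fail exponentially often.

**THEOREM 4.** *Let $n\ge2$, and consider minimizing $f(x,t)$ subject to $t=0$ and $x\in[-1,1]^n$. Start (13) from $\Lambda_0=0$. Let $\varepsilon_k\in(0,1/2]$ be chosen by any deterministic rule from the earlier Lagrangian and equality constrained minimizers and the values and gradients of $f$ there. There is an infinitely differentiable, strongly convex $f$, with solution $(0,0)$ and multiplier $1$, for which the active set is wrong at each of the first $2^n$ steps.*

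*Proof.* List the vertices of the cube as $v_1,\dots,v_{2^n}$. Put $t_0=1$ and

$$t_k=\frac{2\varepsilon_k}{1+2\varepsilon_k}\,t_{k-1}\le\frac{t_{k-1}}2.$$

Write $f(x,t)=F(x,t)-t$. We prescribe the following tangent planes for $F$.

| Point | Value | Tangent plane |
|---|---|---|
| $(v_k,t_k)$ | $t_k^2/2$ | $P_k=t_kt-t_k^2/2+t_k^2(n-v_k^Tx)/(20n)$ |
| $(v_k,0)$ | $t_k^2/4$ | $Q_k=t_k^2(1+v_k^Tx-n)/4$ |
| $(0,0)$ | $0$ | $0$ |

The entries with index less than $k$ are the data from which the rule chooses $\varepsilon_k$, so the table is defined recursively.

Each plane lies strictly below the prescribed value at every other listed point. For the zero plane this is clear. At any listed point other than $(v_k,t_k)$, we have $|t-t_k|\ge t_k/2$, and so

$$P_k\le\frac{t^2}2-\frac{(t-t_k)^2}2+\frac{t_k^2}{10}<\frac{t^2}2.$$

The prescribed value there is at least $t^2/2$. The plane $Q_k$ is negative when $x$ is zero or another vertex, and at $(v_k,t_k)$ it equals $t_k^2/4<t_k^2/2$.

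Add to each plane $\alpha$ times the squared distance from its own point. For small $\alpha>0$ the strict inequalities persist. The maximum of the resulting quadratics is strongly convex and equals a single quadratic near each listed point. Convolve it with a symmetric smooth probability kernel of small support, and subtract the constant that this adds to each quadratic. The result is an infinitely differentiable, strongly convex $F$ with the prescribed tangent planes.

The gradient at $(v_k,t_k)$ shows that this point minimizes $f(x,t)+(1-t_k)t$ over $x\in[-1,1]^n$ and $t\in\mathbb R$. Thus $\ell'(1-t_k)=t_k=2\varepsilon_k(t_{k-1}-t_k)$. By induction, (13) gives $\Lambda_k=1-t_k$. Step $k$ therefore fixes $x=v_k$, and the equality constrained minimizer is $(v_k,0)$. Since $\nabla F(0,0)=0$, the solution is $(0,0)$ with multiplier $1$, and no bound is active there. □

All these instances have the same solution and multiplier, so even disclosing them does not help the rule. The modulus of strong convexity does depend on the rule, and it is not disclosed.

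In summary, under (A1) and (A2), finite termination of a dual active set method can be strengthened to termination within $d+1$ iterations, for nonlinear as well as linear constraints and regardless of degeneracy. The proofs use the logarithmic subproblems in an essential way. Whether polynomially many equality constrained subproblems alone suffice is not settled here.
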